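# Dimension-Free First-Order Complexity of Hawkes Maximum Likelihood and Bilinear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative log-likelihood of a multivariate Hawkes process with $d$ exponential kernels is convex once the $d$ decay rates are fixed. After the domain and smoothness are normalized, a grid search over these rates, with a fresh accelerated gradient run at each grid point, reaches global accuracy $\epsilon$ in $O(\epsilon^{-(d+1)/2})$ evaluations of the objective and its gradient. This paper shows that this order is optimal for worst-case event records when the number of nodes is unrestricted. Deterministic methods need $\Omega(\epsilon^{-(d+1)/2})$ evaluations under any positive adversarial evaluation error, however small. Randomized methods need as many, up to logarithmic factors, when the error is polynomially small in $\epsilon$. Both bounds already hold for the least-squares objective $\|(A_0+\sum_{j\le d}y_jA_j)x-b\|^2$, where the deterministic bound also holds with exact evaluations. With one decay rate, an $\epsilon$-stationary point can be found in $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ exact evaluations.

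## 1. Introduction

**Hawkes likelihoods.** Guo, Hu, Xu and Zhang (2018) study regularized maximum likelihood estimation for multivariate Hawkes processes (MHPs). Their Corollary 1 shows that approximate *global* maximizers are consistent. Their algorithm AA-iPALM has a weaker target: by their Theorem 3, it finds an $\epsilon$-*stationary* point in $O(\epsilon^{-2})$ iterations.

The algorithm is motivated by a feature of the model. The log-likelihood is concave in the many baselines and weights, and the remaining kernel parameters are few. We ask how far this feature can take a first-order method toward a global maximizer.

**Grid search.** With $d$ kernel parameters, one can lay down $O(\epsilon^{-d/2})$ grid points and spend $O(\epsilon^{-1/2})$ gradient steps on the convex problem at each. This looks wasteful. Neighboring problems are almost identical, and for exponential kernels they depend analytically on the parameters. Warm starts, interpolation or extrapolation might be expected to replace the product of the two costs by something near their sum.

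**Results.** We prove that the product is unavoidable for guarantees that do not depend on the dimension of the convex block.

- For least squares with a matrix that is affine in $d$ parameters, the deterministic complexity is $\Theta(\epsilon^{-(d+1)/2})$. If evaluations have polynomially small adversarial errors, randomization saves at most a factor of order $\log^{d+1}(1/\epsilon)$ (Theorem 1).
- The lower bounds carry over to MHP likelihoods with $d$ exponential kernels. The deterministic bound then needs a positive evaluation error, which may be arbitrarily small (Theorem 2).
- For $d=1$, the case in all experiments of Guo et al., the bound $O(\epsilon^{-2})$ for stationarity improves to $\epsilon^{-1/2}$ up to logarithms. No deterministic method has a better exponent (Proposition 1).

The hard event records are constructed, not sampled from the model, and their number of nodes grows as $\epsilon\to0$. Their weights range over a ball in an affine subspace, along which gradients and smoothness are measured.

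**Approach.** Put $k\approx\epsilon^{-1/2}$. The solution of our least-squares problem is a tensor product of geometric sequences of effective length $k$. The parameters set the frequencies of $d$ of these sequences, which gives about $k^d$ nearly orthogonal solutions. One further sequence has frequency zero. The subspace found by a first-order method is invariant under a nilpotent shift of that sequence. A trace identity then shows that capturing each solution uses up about $k$ dimensions of the subspace.

**Related works.** The orders $\epsilon^{-1/2}$ for smooth convex minimization and $\epsilon^{-d/2}$ for smooth global minimization in dimension $d$ are classical (Nemirovski and Yudin 1983, Nesterov 1983). They give only the sum of the two costs as a lower bound, and the usual proof of the second uses bump functions that are not available here.

The closest product bound known to us is that of Basu, Jiang, Kerger and Molinaro (2023) for mixed-integer convex optimization, which puts a separate hard function on each integer fiber. An affine matrix family does not allow this, since $d+1$ fibers determine it. Work on solution paths, such as Ndiaye et al. (2019), bounds the number of grid points. Our least-squares problems belong to the separable class of Golub and Pereyra (1973), and Soodhalter, de Sturler and Kilmer (2020) survey methods that share work between related linear systems. For MHPs, Santos, Lemmerich and Helic (2021) document the difficulty of fitting decay rates. Raza and Smith (2026) speed up each likelihood evaluation, whereas we bound the number of evaluations.

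Several ingredients are borrowed. Hiding an instance by an adversarial or random isometry is standard (Nemirovski and Yudin 1983, Woodworth and Srebro 2017). The instance was suggested by phase estimation (Kitaev 1995) and by the encoding of a computation in a linear system (Harrow, Hassidim and Lloyd 2009). The nested subspaces are those of a matrix product state (Perez-Garcia et al. 2007). The trace computation is a standard one for contractions (Sz.-Nagy and Foias 1970).

## 2. Problem settings

**Function classes.** Fix $d\ge1$ and let $Y=[-1,1]^d$. Let $X$ be a compact convex set of diameter at most $2$ in a Euclidean space of any dimension. The class $\mathcal F_d$ consists of the $C^2$ functions $F$ on $X\times Y$ that are convex in $x$ and satisfy $\|\nabla^2F\|\le1$. The subclass $\mathcal B_d$ consists of those of the form
$$F(x,y)=\Big\|\Big(A_0+\sum_{j=1}^dy_jA_j\Big)x-b\Big\|^2. \tag{1}$$
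In all our lower bounds, $X$ is a unit ball.

**MHPs and their likelihoods.** Given a record of events $N_1,\dots,N_K$ on $[0,T]$, put
$$\hat\lambda_i(t)=\mu_i+\sum_{j=1}^K\sum_{m=1}^d\alpha_{ij}^m\int_0^{t-}e^{-\beta_m(t-s)}N_j(ds),$$
$$\hat L_T=\sum_{i=1}^K\Big[\int_0^T\log\hat\lambda_i(t)\,N_i(dt)-\int_0^T\hat\lambda_i(t)\,dt\Big].$$
As in Guo et al. (2018), $(\mu,\alpha)$ ranges over a compact convex set $A$ with positive baselines and nonnegative weights. We parametrize $A$ by an affine similarity $X\to A$, and write $\beta_m=2+y_m\in[1,3]$. The class $\mathcal H_d$ consists of the functions $-\hat L_T-KT$ that belong to $\mathcal F_d$ in these coordinates.

**Oracles.** A *$\tau$-oracle* answers a query $(x,y)\in X\times Y$ with a number within $\tau$ of $F(x,y)$ and a vector within Euclidean distance $\tau$ of $\nabla F(x,y)$. Its errors may depend on earlier queries.

An algorithm knows $X$ and has unlimited computation and memory. For $\mathcal H_d$ it also knows $K$, $T$ and the parametrization, but sees the events only through the oracle. PALM, iPALM and AA-iPALM, run in these coordinates, are such algorithms.

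A point is *$\epsilon$-optimal* if its value is at most $\min F+\epsilon$. Let $Q_{\rm det}(\mathcal C;\epsilon,\tau)$ be the least number of queries with which a deterministic algorithm finds such a point for every $F\in\mathcal C$, in every dimension and with every $\tau$-oracle. Define $Q_{\rm ran}$ in the same way for randomized algorithms with success probability at least $2/3$.

## 3. Complexity of global minimization

**Theorem 1.** *There are $c,C,\epsilon_0>0$, depending only on $d$, such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) If $0\le\tau\le\epsilon^2$, then $Q_{\rm det}(\mathcal F_d;\epsilon,\tau)\le C\epsilon^{-(d+1)/2}$.*

*(b) $Q_{\rm det}(\mathcal B_d;\epsilon,0)\ge c\,\epsilon^{-(d+1)/2}$.*

*(c) If $\exp(-\epsilon^{-1/3})\le\tau\le\epsilon^2$, then*
$$Q_{\rm ran}(\mathcal B_d;\epsilon,\tau)\ge \frac{c\,\epsilon^{-(d+1)/2}}{\log^{d+1}(1/\tau)}.$$

### 3.1 Preliminaries

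We use complex spaces, regarded as real spaces when taking gradients. All subspaces are complex, and $P_W$ denotes orthogonal projection onto $W$.

**Geometric sequences.** Let $k\ge2$ and $r\ge1$ be integers, and put
$$\sigma=k^{-1/2},\qquad \rho=\sqrt{1-\sigma^2},\qquad D=(d+1)r,\qquad Q=\lfloor10^{-4}2^{-d}k^{d+1}\rfloor.$$
Choose an integer $\ell\ge Q+2$ with $(1-\rho^{2\ell})^{D/2}\ge0.9$. Let $e_0,\dots,e_{\ell-1}$ be the standard basis of $\mathbb C^\ell$. For $|z|=1$ define
$$\kappa(z)=\sigma\sum_{l=0}^{\ell-1}(\rho z)^le_l,\qquad\text{so that}\qquad \|\kappa(z)\|^2=1-\rho^{2\ell}.$$

Given $y\in Y$, set $y_0=0$ and $z_j=(1+\mathrm iy_j)/(1-\mathrm iy_j)$ for $0\le j\le d$. Let $j(a)\in\{0,\dots,d\}$ be the residue of $a$ modulo $d+1$. For $0\le a\le D$ put
$$E_a=(\mathbb C^\ell)^{\otimes a},\qquad \psi_a(y)=\kappa(z_{j(1)})\otimes\cdots\otimes\kappa(z_{j(a)})\in E_a,$$
with $E_0=\mathbb C$ and $\psi_0=1$. Then $0.9\le\|\psi_a(y)\|\le1$.

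For $a\ge1$, write $q_a\in E_a$ as $\sum_lq_{a,l}\otimes e_l$ with $q_{a,l}\in E_{a-1}$. Let $Z$ be the shift of the last factor: $Ze_l=e_{l+1}$ for $l<\ell-1$, and $Ze_{\ell-1}=0$.

**The hard functions.** Let $\xi\in E_D$ be zero or a unit vector. For $q=(q_1,\dots,q_D)\in\bigoplus_{a\ge1}E_a$, with the convention $q_0=1$, define
$$\begin{aligned}f_\xi(q,y)={}&\sum_{a=1}^D\Big[\|q_{a,0}-\sigma q_{a-1}\|^2+\sum_{l=1}^{\ell-1}\big\|(1-\mathrm iy_{j(a)})q_{a,l}-\rho(1+\mathrm iy_{j(a)})q_{a,l-1}\big\|^2\Big]\\&+\frac1{k^2D}\|(I-\xi\xi^*)q_D\|^2.\end{aligned}\tag{2}$$
The first line vanishes when $q_a=\psi_a(y)$ for all $a$. The second penalizes $q_D$ except in the direction $\xi$.

We have $f_\xi=\|M(y)q-b\|^2$, where $\|b\|\le1$ and $M$ is affine in $y$, with coefficient operators bounded by an absolute constant. Hence there is $c_1=c_1(d)\in(0,1/2]$ such that
$$\Phi_\xi(q,y):=\frac{c_1}{D}f_\xi(\sqrt D\,q,y)=c_1\|M(y)q-b/\sqrt D\|^2$$
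satisfies $\|\nabla\Phi_\xi\|\le1$ and $\|\nabla^2\Phi_\xi\|\le1/2$ for $\|q\|\le1$ and $y\in Y$.

Finally, for linear isometries $J_a:E_a\to\mathbb C^n$, put $J=\bigoplus_{a\ge1}J_a$ and
$$F_{J,\xi}(x,y)=\Phi_\xi(J^*x,y),\qquad x\in\mathbb C^{nD},\quad\|x\|\le1.$$
This function belongs to $\mathcal B_d$.

### 3.2 Key lemmas

The lemmas are proved in Appendix A. The first says that a good point must have a component along $\xi$.

**Lemma 1 (Gap).** *Let $\|\xi\|=1$ and $y\in Y$. Then*
$$\min_{\|q\|\le1}\Phi_\xi(q,y)\le\frac{c_1}{k^2D^2}\|(I-\xi\xi^*)\psi_D(y)\|^2.$$
*On the other hand, if $\sqrt D\,|\langle\xi,q_D\rangle|\le0.1$, then $\Phi_\xi(q,y)\ge c_1/(16k^2D^2)$.*

The second describes what gradients of $\Phi_0$ reveal. Put $W_0=\mathbb C$. Call $W=\bigoplus_{a=1}^DW_a$ *$t$-admissible* if, for every $a\ge1$,
$$W_a\subseteq W_{a-1}\otimes\operatorname{span}\{e_0,\dots,e_{t-1}\},\qquad Z^*W_a\subseteq W_a,\qquad\dim W_a\le t.$$
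The zero space is $0$-admissible.

**Lemma 2 (One query).** *If $W$ is $t$-admissible, $t<\ell$, $q\in W$ and $y\in Y$, then some $(t+1)$-admissible space contains both $W$ and $\nabla_q\Phi_0(q,y)$.*

The third bounds how much of $\psi_D(y)$ an admissible space can capture. Let $\pi$ be the law of $y$ with coordinates $y_j=\tan(\theta_j/2)$, where the $\theta_j$ are independent and uniform on $[-\pi/2,\pi/2]$. Under this law $z_j=e^{\mathrm i\theta_j}$.

**Lemma 3 (Main lemma).** *Every $Q$-admissible $W$ satisfies*
$$\mathbb E_{y\sim\pi}\|P_{W_D}\psi_D(y)\|^{2/r}\le\frac{2^dQ}{k^{d+1}}\le10^{-4}.$$

### 3.3 Proof of Theorem 1

**Step 1: The upper bound.** Take a product grid in $Y$, including the endpoints, with $O(\epsilon^{-d/2})$ points and spacing at most $\sqrt{\epsilon/d}$. Let $(x^\star,y^\star)$ minimize $F$. Round $y^\star$ randomly to a corner $y'$ of its cell so that $\mathbb Ey'=y^\star$. Taylor's theorem gives
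$$\mathbb EF(x^\star,y')\le\min F+\tfrac12\mathbb E\|y'-y^\star\|^2\le\min F+\epsilon/8.$$

We use the following result of Devolder, Glineur and Nesterov (2014). For a convex function with $1$-Lipschitz gradient on a compact convex set of diameter at most $2$, $t$ steps of the fast gradient method with a $\tau$-oracle give error $O(t^{-2}+t\tau)$. For small $\epsilon$, each grid problem is therefore solved to accuracy $\epsilon/2$ in $O(\epsilon^{-1/2})$ queries. The solution with the least reported value has error at most $\epsilon/8+\epsilon/2+2\tau\le\epsilon$. This proves (a).

**Step 2: A reference run.** Take $r=1$ for (b), and $r=\lceil\log_{10}(1/\tau)\rceil+1$ for (c). Let $k$ be the largest integer with
$$\frac{c_1}{20k^2D^2}>2\epsilon. \tag{3}$$
For small $\epsilon_0$, we have $k\ge2$ and $k\ge c'/(r\sqrt\epsilon)$ with $c'=c'(d)>0$. It remains to show that $Q$ queries do not suffice.

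Run the algorithm against the following answers, starting from $W^0=0$. At the $t$-th query $(x^t,y^t)$, put $q^t=P_{W^{t-1}}J^*x^t$. Let $W^t$ be the space that Lemma 2 provides for $(q^t,y^t)$, and return
$$\Phi_0(q^t,y^t),\qquad J\nabla_q\Phi_0(q^t,y^t),\qquad\nabla_y\Phi_0(q^t,y^t). \tag{4}$$
The vector $q^t$ depends on $J$ only through its restriction to $W^{t-1}$, and the answer only through its restriction to $W^t$. Nothing here depends on $\xi$. Denote the output by $(x^{Q+1},y^{Q+1})$, and write $W=W^Q$.

**Step 3: Deterministic algorithms.** Let $n=\ell^D+Q+1$, and construct $J$ during the run. Whenever $W_a$ acquires a new unit vector orthogonal to its previous part, map it to a unit vector orthogonal to all earlier images and to the $a$-th blocks of all queries so far. At the end, extend $J_a$ to $W_a^\perp$ in the same way, keeping the new images orthogonal to the output as well. Then $J^*x^t\in W^{t-1}$ for all $t\le Q+1$.

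By Lemma 3, some $y^\star$ has $\|P_{W_D}\psi_D(y^\star)\|^2\le10^{-4}$. Let $\xi$ be the normalization of $(I-P_{W_D})\psi_D(y^\star)$. We have
$$\Phi_\xi(q,y)-\Phi_0(q,y)=-\frac{c_1}{k^2D}|\langle\xi,q_D\rangle|^2. \tag{5}$$
Since $\xi\perp W_D$, the answers (4) are exact for $F_{J,\xi}$.

Moreover, $(I-\xi\xi^*)\psi_D(y^\star)=P_{W_D}\psi_D(y^\star)$. By Lemma 1 and (3), the value at the output exceeds the minimum by at least
$$\Big(\frac1{16}-10^{-4}\Big)\frac{c_1}{k^2D^2}>2\epsilon.$$
This proves (b).

**Step 4: Randomized algorithms.** Draw the isometries $J_a$ independently and uniformly. Draw $y^\star\sim\pi$ independently, and put $\xi=\psi_D(y^\star)/\|\psi_D(y^\star)\|$.

Condition on the algorithm's random seed and on the images revealed before query $t$ of the reference run. These determine $x^t$ and $W^{t-1}$. Each revealed direction was chosen from the preceding information. By unitary invariance and induction, the restriction of $J_a$ to $(W_a^{t-1})^\perp$ is still a uniform isometry into $(J_aW_a^{t-1})^\perp$. Therefore
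$$\mathbb E\|(I-P_{W^{t-1}})J^*x^t\|^2\le\ell^D/n.$$
For large $n$, Markov's inequality and a union bound give, with probability at least $0.99$,
$$\|(I-P_{W^{t-1}})J^*x^t\|\le10^{-r}\qquad\text{for all }t\le Q+1. \tag{6}$$

The space $W$ is independent of $y^\star$. By Lemma 3 and Markov's inequality, $\|P_{W_D}\psi_D(y^\star)\|\le10^{-r}$ with probability at least $0.99$. In that case
$$\|P_{W_D}\xi\|\le2\cdot10^{-r}. \tag{7}$$

Suppose (6) and (7) hold. By (5) and the derivative bounds on $\Phi_\xi$, every answer (4) is within $3\cdot10^{-r}\le\tau/2$ of the exact answer for $F_{J,\xi}$. The output satisfies
$$\sqrt D\,|\langle\xi,(J^*x^{Q+1})_D\rangle|\le3\sqrt{(d+1)r}\,10^{-r}\le0.1,$$
because $r$ is large when $\epsilon_0$ is small. Lemma 1 shows that $\min F_{J,\xi}=0$ and that the value at the output exceeds $2\epsilon$.

For each $(J,\xi)$, define a $\tau/2$-oracle that returns (4) as long as these answers are $\tau/2$-accurate, and exact answers afterwards. On the events (6) and (7), its run coincides with the reference run. By averaging, there is a fixed $(J,\xi)$ on which the algorithm's error exceeds $2\epsilon$ with probability at least $0.98$. This proves (c). ∎

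## 4. Complexity of MHP likelihoods

**Theorem 2.** *There are $c,\epsilon_0>0$, depending only on $d$, such that for $0<\epsilon\le\epsilon_0$,*
$$Q_{\rm det}(\mathcal H_d;\epsilon,\tau)\ge c\,\epsilon^{-(d+1)/2}\qquad\text{for every }\tau>0,$$
$$Q_{\rm ran}(\mathcal H_d;\epsilon,\tau)\ge\frac{c\,\epsilon^{-(d+1)/2}}{\log^{d+1}(1/\tau)}\qquad\text{for }\exp(-\epsilon^{-1/3})\le\tau\le\epsilon^2.$$

Theorem 1(a) gives the matching upper bound for $\tau\le\epsilon^2$. After normalization, that bound also covers any $C^2$ penalty that is convex in $(\mu,\alpha)$. The lower bounds use no penalty.

### 4.1 Proof of Theorem 2

Call a function (1) *separated* if each row, and each column, is nonzero in at most one of $A_1,\dots,A_d$. The functions $F_{J,\xi}$ are separated. Indeed, a residual in (2) that depends on $y$ involves only one block $q_a$ and its parameter $y_{j(a)}$, and $J$ preserves the blocks.

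Let $X$ be the unit ball of $\mathbb R^p$. For a separated function, assign to each coordinate $x_j$ an index $m(j)\in\{1,\dots,d\}$ such that column $j$ of $A_m$ vanishes for all $m\ge1$ other than $m(j)$.

Consider an MHP with $K=2p+d+1$ nodes: a target $0$, sources $j^+$ and $j^-$ for $j\le p$, and sources $m^\circ$ for $m\le d$. All baselines equal $1$. For a scale $h>0$, put
$$\alpha^{m(j)}_{0,j^\pm}=h(1\pm x_j),\qquad\alpha^m_{0,m^\circ}=h, \tag{8}$$
and let all other weights vanish. This is a similarity from $X$ onto a set $A$ of the kind allowed in Section 2. Every excitation matrix in the family is nilpotent, so all these MHPs are stable.

Write $\|G\|_{C^2}$ for the largest of the suprema of $|G|$, $\|\nabla G\|$ and $\|\nabla^2G\|$ on $X\times Y$. The next lemma is proved in Appendix B.

**Lemma 4 (Embedding).** *Let $F$ be separated and $\eta>0$. For every sufficiently small $h$, and then every sufficiently large $T$, there is a record on $[0,T]$ with distinct event times such that, under (8), $\|-\hat L_T-KT-F\|_{C^2}\le\eta$.*

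Fix the parameters of Step 3 or Step 4, including $n$. The functions $F_{J,\xi}$ then form a compact subset of $C^2$ and share one assignment $m(j)$. Apply Lemma 4 to a finite net of this set. We obtain a single $h$ and a single $T$ such that every $F_{J,\xi}$ is within $\min(\tau,\epsilon,1)/2$ in $C^2$ of some $H=-\hat L_T-KT$. The information given to the algorithm in advance is thus the same for all instances.

The function $H$ is convex in $x$ and has Hessian norm at most $1$, so $H\in\mathcal H_d$. A $\tau/2$-oracle for $F_{J,\xi}$ is a $\tau$-oracle for $H$. An $\epsilon$-optimal point of $H$ is $2\epsilon$-optimal for $F_{J,\xi}$. Steps 3 and 4 show that $Q$ queries do not suffice to find such a point. ∎

### 4.2 Stationary points with one decay rate

Call $(x,y)$ *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla F(x,y)+\mathcal N_{X\times Y}(x,y))\le\epsilon$, where $\mathcal N$ is the normal cone. This is the criterion in Theorem 3 of Guo et al. (2018). The following observation combines regularization (Nesterov 2012) with bisection, and is proved in Appendix B.

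**Proposition 1.** *For small $\epsilon$, a deterministic algorithm finds an $\epsilon$-stationary point of every $F\in\mathcal F_1$ with $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ exact queries. When the dimension of $X$ is unrestricted, every deterministic algorithm needs $\Omega(\epsilon^{-1/2})$ queries.*

On $\mathcal F_1$, the deterministic exponent is therefore $1/2$ for stationarity and $1$ for global optimality. We do not determine the exponent for stationarity when $d\ge2$, or the randomized complexity of $\mathcal B_d$ with an exact oracle.

# Appendices

## A. Additional proofs for Section 3

### A.1 Proof of Lemma 1

The point with $q_a=\psi_a(y)/\sqrt D$ lies in the unit ball and gives the first bound.

For the second, put $u=\sqrt D\,q$, $u_0=1$ and $f=f_\xi(u,y)$. Define
$$v_a=(I-\rho z_{j(a)}Z)u_a-\sigma u_{a-1}\otimes e_0.$$
Since $|1-\mathrm iy_j|\ge1$, we have $\sum_a\|v_a\|^2\le f$. Solving for $u_a$ gives
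$$u_a=u_{a-1}\otimes\kappa(z_{j(a)})+(I-\rho z_{j(a)}Z)^{-1}v_a.$$
The inverse has norm at most $1/(1-\rho)\le2k$. Induction and the Cauchy–Schwarz inequality yield
$$\|u_D-\psi_D(y)\|\le2k\sum_a\|v_a\|\le2k\sqrt{Df}.$$
The last term of (2) gives $\|u_D\|\le0.1+k\sqrt{Df}$. Hence $0.9\le0.1+3k\sqrt{Df}$, and so $f\ge1/(16k^2D)$. ∎

### A.2 Proof of Lemma 2

By scaling, it suffices to treat $f_0$. The inner sum over $l$ in (2) equals
$$\big\|(1-\mathrm iy_{j(a)})ZZ^*q_a-\rho(1+\mathrm iy_{j(a)})Zq_a\big\|^2.$$
Since $ZZ^*Z=Z$, its gradient is a linear combination of $ZZ^*q_a$, $Zq_a$, $Z^*q_a$ and $Z^*Zq_a$. By admissibility,
$$Z^*q_a\in W_a,\qquad Z^*Zq_a=q_a,\qquad ZZ^*q_a=q_a-q_{a,0}\otimes e_0,\qquad q_{a,0}\in W_{a-1}.$$
The second identity uses $t<\ell$.

The other terms of (2) contribute to $\nabla_{q_a}f_0$ a multiple of $(q_{a,0}-\sigma q_{a-1})\otimes e_0$, and a multiple of $q_{a+1,0}-\sigma q_a\in W_a$ (of $q_D$, if $a=D$). Therefore
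$$\nabla_{q_a}f_0\in W_a+w_a,\qquad w_a=\gamma_aZq_a+u_a\otimes e_0,$$
for some $\gamma_a\in\mathbb C$ and $u_a\in W_{a-1}$.

Now $Z^*w_a=\gamma_aq_a\in W_a$, and $w_a\in W_{a-1}\otimes\operatorname{span}\{e_0,\dots,e_t\}$. Thus $\bigoplus_a(W_a+\mathbb Cw_a)$ is $(t+1)$-admissible. ∎

### A.3 Proof of Lemma 3

**Step 1: The factor with frequency zero.** Fix $a\ge1$. We show that
$$\big\|(I\otimes\kappa(1)^*)|_{W_a}\big\|_{\rm F}^2\le\frac{\dim W_a}{k}, \tag{9}$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Let $S$ be the restriction of $Z^*$ to $W_a$, and put $R=(I-\rho S)^{-1}$. Since $S$ is nilpotent, $\operatorname{tr}R=\dim W_a$. For $w=\sum_lw_l\otimes e_l\in W_a$, write $\Gamma w=w_0$. Then
$$\|\Gamma w\|^2=\|w\|^2-\|Sw\|^2,\qquad (I\otimes\kappa(1)^*)w=\sigma\sum_l\rho^lw_l=\sigma\Gamma Rw.$$
Using $\rho\le1$ and $\rho SR=R-I$, we obtain
$$\|\Gamma Rw\|^2\le\|Rw\|^2-\|Rw-w\|^2=2\operatorname{Re}\langle w,Rw\rangle-\|w\|^2.$$
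Summed over an orthonormal basis of $W_a$, the right side equals $\dim W_a$. Since $\sigma^2=1/k$, this proves (9).

**Step 2: The factors with random frequency.** The average of $\kappa(z)\kappa(z)^*$ over the whole circle is $\sigma^2\operatorname{diag}(\rho^{2l})\preceq I/k$. Its average over a half circle is therefore at most $2I/k$. For $\phi(y)=\kappa(z_1)\otimes\cdots\otimes\kappa(z_d)$, independence gives
$$\mathbb E\,\phi(y)\phi(y)^*\preceq(2/k)^dI.$$
For $s=1,\dots,r$, let $B_s(y)$ be the restriction of $I\otimes\phi(y)^*\otimes\kappa(1)^*$ to $W_{s(d+1)}$. Combining the last display with (9),
$$\mathbb E\|B_s(y)\|_{\rm F}^2\le2^dQ/k^{d+1}. \tag{10}$$

**Step 3: Multiplying the factors.** Put $a=s(d+1)$ and $a'=a-d-1$. Then
$$\psi_a=\psi_{a'}\otimes\phi\otimes\kappa(1),\qquad W_a\subseteq W_{a'}\otimes(\mathbb C^\ell)^{\otimes(d+1)}.$$
For $w\in W_a$, it follows that $B_sw\in W_{a'}$ and $\langle\psi_a,w\rangle=\langle\psi_{a'},B_sw\rangle$. Hence
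$$\|P_{W_a}\psi_a\|\le\|B_s\|_{\rm F}\,\|P_{W_{a'}}\psi_{a'}\|.$$
Multiply over $s$ and apply the inequality of arithmetic and geometric means:
$$\|P_{W_D}\psi_D(y)\|^{2/r}\le\frac1r\sum_{s=1}^r\|B_s(y)\|_{\rm F}^2.$$
Taking expectations and using (10) completes the proof. ∎

## B. Proofs for Section 4

### B.1 Proof of Lemma 4

By (8), a source $\nu$ has weight $hw_\nu(x)$, where $w_\nu$ is $1\pm x_j$ or $1$. It uses a single decay rate, which we denote by $\beta_\nu$. For a fixed finite record, $-\hat L_T-KT$ converges in $C^2$, as $T\to\infty$, to the *loss*
$$\sum_{\text{source events}}\frac{hw_\nu(x)}{\beta_\nu}-\sum_{\text{target events }t}\log\hat\lambda_0(t).$$

Call $G$ *realizable* if, for every $\eta>0$ and every sufficiently small $h$, some record has loss within $\eta$ of $G$ in $C^2$. Realizable functions are closed under $C^2$ limits. They are also closed under sums, because the interaction between two records tends to zero in $C^2$ as the gap between them grows.

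Below, coincident events stand for distinct events that are arbitrarily close. Lag zero means that the source event comes just before the target event.

**Step 1: Functions of one decay rate.** Take one event of $m^\circ$ followed by $u\ge0$ target events at lag $s\ge0$. The loss is $h/\beta_m-u\log(1+he^{-s\beta_m})$. Taking $\lfloor c/h\rfloor$ distant copies shows that
$$c\,(1/\beta_m-ue^{-s\beta_m})$$
is realizable for every $c\ge0$. The choice $u=0$ gives $c/\beta_m$. Replacing $c$ by $c/u$ and letting $u\to\infty$ gives $-ce^{-s\beta_m}$.

By sums and limits,
$$\frac c\Delta\Big(\frac1{\beta_m}-\int_{[0,\infty)\setminus[s,s+\Delta]}e^{-t\beta_m}\,dt\Big)$$
is realizable, and it tends to $+ce^{-s\beta_m}$ as $\Delta\to0$. Polynomials in $e^{-\beta}$ are dense in $C^2[1,3]$. Hence every $C^2$ function of a single $\beta_m$ is realizable.

**Step 2: Logarithms.** Take one target event and a finite list of triples $(\nu,s,c)$ with $s,c\ge0$. For each triple, place $\lfloor c/h\rfloor$ events of $\nu$ at lag $s$ before the target event. Letting $h\to0$ shows that
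$$-\log\Big(1+\sum c\,w_\nu(x)e^{-s\beta_\nu}\Big)+\sum\frac{c\,w_\nu(x)}{\beta_\nu} \tag{11}$$
is realizable.

**Step 3: Squares.** It suffices to realize the square of one residual $v=\sum_ja_jx_j-b$ of $F$. By separation, there is an $m$ such that $a_j$ is constant when $m(j)\ne m$, and depends only on $\beta_m$ otherwise.

By density, we may assume $a_j=a_j^+-a_j^-$, where $a_j^\pm$ are nonnegative combinations of functions $e^{-s\beta_{m(j)}}$ with $s\ge0$. When $m(j)\ne m$, we take $a_j^\pm$ constant. Put
$$U_\pm=\sum_j\big[(1\pm x_j)a_j^++(1\mp x_j)a_j^-\big]+|b|\mp b=g\pm v,$$
where $g=\sum_j(a_j^++a_j^-)+|b|$ depends only on $\beta_m$.

For $t>0$, apply (11) to $tU_+$ and to $tU_-$, and add the results. Outside the logarithms, the terms containing $x$ cancel. What remains there is a sum of functions of single decay rates, which Step 1 allows us to remove. Step 1 also allows us to add $2\log(1+tg)$. Thus
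$$-\log\Big(1-\frac{t^2v^2}{(1+tg)^2}\Big)$$
is realizable. Add $t^{-2}$ copies, and let $t^{-2}\to\infty$ through the integers. The sum converges to $v^2$ in $C^2$. ∎

### B.2 Proof of Proposition 1

Fix $x_0\in X$, and put $\gamma=\epsilon/8$ and $G=F+\frac\gamma2\|x-x_0\|^2$. Let $x(y)$ minimize $G(\cdot,y)$ on $X$. Strong convexity gives $\|x(y)-x(y')\|\le|y-y'|/\gamma$. Hence $v(y)=\partial_yF(x(y),y)$ is $(1+1/\gamma)$-Lipschitz.

For a given $y$, the fast gradient method halves the distance to $x(y)$ in $O(\gamma^{-1/2})$ steps. With restarts, it finds $\tilde x$ within $\epsilon/100$ of $x(y)$ in $O(\epsilon^{-1/2}\log(1/\epsilon))$ queries.

Let $x^+$ be the projection of $\tilde x-\frac12\nabla_xG(\tilde x,y)$ onto $X$. This step is nonexpansive and fixes $x(y)$, so $\|x^+-x(y)\|\le\epsilon/100$. Also $2(\tilde x-x^+)-\nabla_xG(\tilde x,y)\in\mathcal N_X(x^+)$, which gives
$$\operatorname{dist}\big(0,\nabla_xF(x^+,y)+\mathcal N_X(x^+)\big)\le4\|\tilde x-x^+\|+2\gamma\le\epsilon/2.$$
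The number $\tilde v(y)=\partial_yF(x^+,y)$ is within $\epsilon/100$ of $v(y)$.

The point $(x^+,y)$ is $\epsilon$-stationary in each of three cases: $|\tilde v(y)|\le\epsilon/2$; $y=-1$ and $\tilde v(y)\ge0$; or $y=1$ and $\tilde v(y)\le0$. If neither endpoint qualifies, bisect on the sign of $\tilde v$. Until a stationary point is found, the values of $v$ at the ends of the current interval differ by at least $0.98\epsilon$. Its length is then at least $0.98\epsilon/(1+1/\gamma)$, so the search stops after $O(\log(1/\epsilon))$ rounds.

For the lower bound, Lemmas 1–3 and Steps 2–3 of Section 3.3 remain valid with $d=0$. They give convex functions, independent of $y$, on which a $2\epsilon$-optimal point requires $\Omega(\epsilon^{-1/2})$ queries. For such functions, every $\epsilon$-stationary point is $2\epsilon$-optimal, because $X$ has diameter $2$. ∎
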